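# Do Gaussian Tokens Stay Gaussian?

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax self-attention acts on a Gaussian measure as an affine map. The mean-field equation of an infinitely deep Transformer therefore has Gaussian solutions, which serve as a solvable model of long contexts. Whether these solutions describe a large Gaussian sample has remained unproved. We show that they need not, and we find the sharp threshold in terms of the horizon $H=\max_t\|\Sigma_t^{1/2}A(t)\Sigma_t^{1/2}\|_2$, where $\Sigma_t$ is the covariance and $A(t)$ the query-key matrix. If $H<1$, all $n$ tokens follow the Gaussian flow, with an error polynomially small in $n$. On the other hand, there are smooth single-head weights, with $H$ arbitrarily close to $1$, under which independent standard Gaussian tokens stay away from every Gaussian measure at every positive depth, with probability tending to one. The proof uses the ability of a very light group of tokens to capture attention. This effect relays an error from the edge of the sample to its center in $O(\log\log n)$ layers.

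## 1. Introduction

A deep Transformer (Vaswani et al., 2017) can be viewed as a system of interacting tokens in which depth plays the role of time. As the number $n$ of tokens grows, their empirical measure is expected to solve a nonlinear transport equation, the Transformer PDE (Sander et al., 2022). For compactly supported data this is a theorem (Geshkovski et al., 2023), and the weights may depend on depth (Castin et al., 2025).

The best understood solutions of this equation are not compactly supported. Castin et al. (2025) showed that it has Gaussian solutions, whose mean and covariance obey closed differential equations. These have been used to study clustering, blow-up and controllability (Peyré, 2025; Alcalde et al., 2026). The same computation underlies the replacement of softmax attention by linear attention on long Gaussian prompts (Boursier & Boyer, 2025; Barnfield et al., 2026). This raises a question that the existing limit theorems leave open: do $n$ independent Gaussian tokens follow the Gaussian solution as $n\to\infty$?

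Our starting point is an observation of Castin, Ablin & Peyré (2024), made in order to bound the Lipschitz constant of attention from below. In a ball of radius $R$, a cluster of mass $e^{-cR^2}$ can receive a constant share of the attention of the other tokens, so that small changes to it have large effects. A Gaussian has no clusters, but the slices of its tail have masses of this order, at every radius. We show that a Transformer can mark one slice, let it capture the attention of a slice closer to the origin, and repeat.

### 1.1. Contributions

- For horizon $H<1$, we prove that every token follows the Gaussian flow at all depths, with error at most $n^{-\beta(H)+o(1)}$ for an explicit $\beta(H)>0$ (Theorem 3.1).
- Our main result is that the threshold $1$ cannot be raised. For every $H_0>1$ we construct $C^\infty$ weights of horizon at most $H_0$ under which standard Gaussian tokens become non-Gaussian immediately (Theorem 3.2). The failure holds for all large $n$, with probability tending to one.
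- As a consequence, the Transformer PDE can have a non-Gaussian solution that starts from the standard Gaussian (Corollary 3.3).

### 1.2. Related Work

**Mean-field limits in continuous depth.** The limit theorems of Geshkovski et al. (2023), Castin et al. (2025) and Herty & Liu (2026) assume compact support. The Lipschitz constants behind such results grow like $e^{cR^2}$ with the radius, and Castin et al. (2024, Proposition 3.6) show that this is unavoidable. A Gaussian sample has radius of order $\sqrt{\log n}$, so these constants become powers of $n$, and Grönwall's lemma gives nothing. Non-compact laws have recently been considered for the different, Gaussian-kernel form of attention (arXiv:2612.16942).

**Unbounded tokens at fixed depth.** Bohbot et al. (2025) and Boursier & Boyer (2025) prove convergence rates for attention on sub-Gaussian samples, and Cole et al. (2026) study stability on sub-Gaussian data. Yang (2026) obtains sharp rates for a single layer with Gaussian tokens. The horizon was introduced by Bohbot et al. (2025), for whom it governs the speed of convergence. In continuous depth, it decides whether convergence is guaranteed at all.

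**Random exponentials and cascades.** For a fixed query, the softmax denominator is the partition function of a random energy model (Derrida, 1981), a link also used by Yang (2026). The exponent in Theorem 3.1 and the truncation in Lemma 4.1 come from the classical behavior of such sums (Ben Arous et al., 2005). We prove the uniform versions that we need. The idea that an error can cross infinitely many scales in finite time goes back to Lorenz (1969). Stages accumulating at time zero were used for linear transport by Depauw (2003).

### 1.3. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, $B_r$ for the closed centered ball of radius $r$, and $W_1$ for the 1-Wasserstein distance. The standard normal density is $\varphi$, and $N$ is a standard Gaussian vector. Throughout,
$$M:=\sqrt{2\log n}.$$
"With high probability" means with probability tending to one as $n\to\infty$. The constants $c,C>0$ do not depend on $n$.

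## 2. Token Dynamics and Gaussian Solutions

### 2.1. Finite and Mean-Field Dynamics

Let $A,V\colon[0,1]\to\mathbb R^{d\times d}$ be continuous. The attention field of a probability measure $\mu$ is
$$\Gamma_{t,\mu}(z):=V(t)\,\frac{\int z'\,e^{\langle A(t)z,z'\rangle}\,d\mu(z')}{\int e^{\langle A(t)z,z'\rangle}\,d\mu(z')}.$$

**Definition 2.1** (Token dynamics). The tokens $z_1,\dots,z_n$ evolve by
$$\dot z_i=\Gamma_{t,\mu^n_t}(z_i),\qquad \mu^n_t:=\frac1n\sum_{l=1}^n\delta_{z_l(t)}.$$

The right-hand side is locally Lipschitz and bounded by $\|V(t)\|_2\max_l|z_l|$, so there is a unique solution on $[0,1]$. This is the softmax model of Castin et al. (2025), without normalization or feed-forward layers.

**Definition 2.2** (Transformer PDE). A *sub-Gaussian solution* is a weakly continuous curve $(\mu_t)_{t\in[0,1]}$ of probability measures such that $\sup_t\int e^{c|z|^2}d\mu_t<\infty$ for some $c>0$, and
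$$\partial_t\mu_t+\operatorname{div}(\mu_t\Gamma_{t,\mu_t})=0$$
in the sense of distributions.

### 2.2. The Gaussian Flow

For $\mu=\mathcal N(m,\Sigma)$, completing the square gives $\Gamma_{t,\mu}(z)=V(m+\Sigma Az)$. Hence $\mathcal N(m_t,\Sigma_t)$ solves the PDE when
$$\dot m=V(m+\Sigma Am),\qquad \dot\Sigma=V\Sigma A\Sigma+\Sigma A^\top\Sigma V^\top .$$
If these equations have a solution on $[0,1]$, we call $\mathcal N(m_t,\Sigma_t)$ the *Gaussian solution*. The flow $T_t$ of its affine velocity field is the *Gaussian flow*.

**Definition 2.3** (Horizon, after Bohbot et al., 2025). The horizon of the Gaussian solution is
$$H:=\max_{0\le t\le1}\big\|\Sigma_t^{1/2}A(t)\Sigma_t^{1/2}\big\|_2 .$$

A token at $r$ standard deviations from the mean attends to a region at most about $Hr$ standard deviations from the mean. A sample of size $n$ ends at about $M$ standard deviations. If $H>1$, some tokens therefore attend to a region that the sample does not reach.

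## 3. A Sharp Threshold for the Gaussian Mean-Field Limit

**Subcritical regime.** Define
$$\beta(H):=\begin{cases}\frac12-H^2,&0\le H\le\frac12,\\[2pt](1-H)^2,&\frac12\le H<1.\end{cases}$$
The following result is proved in Appendix B.1.

**Theorem 3.1.** *Let $\Sigma_0\succ0$. Assume that the Gaussian solution starting from $\mathcal N(m_0,\Sigma_0)$ exists on $[0,1]$ and has horizon $H<1$. Let the $z_i(0)$ be independent with law $\mathcal N(m_0,\Sigma_0)$. For every $\beta'<\beta(H)$, with high probability,*
$$\max_{1\le i\le n}\ \sup_{0\le t\le1}\big|z_i(t)-T_t(z_i(0))\big|\le n^{-\beta'}.$$

In particular, $\mu^n_t$ converges to the Gaussian solution. The proof shows that, near the Gaussian flow, attention has Lipschitz constant $O(\sqrt{\log n})$ for the largest token displacement. Depth then costs only a factor $e^{O(\sqrt{\log n})}$.

**Supercritical regime.** When $H>1$, only a vanishing fraction of the tokens attend beyond the edge of the sample. They can nevertheless change the distribution of the whole sample (see Section 4 and Appendix B.2).

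**Theorem 3.2.** *Let $H_0>1$. There exist $C^\infty$ weights $A,V\colon[0,1]\to\mathbb R^{9\times9}$ with the following properties.*

1. *The Gaussian solution starting from $\mathcal N(0,I_9)$ exists on $[0,1]$, has horizon at most $H_0$, and satisfies $T_1=\mathrm{Id}$.*
2. *Let the $z_i(0)$ be independent with law $\mathcal N(0,I_9)$. For every $t\in(0,1]$ there is $c_t>0$ such that, with high probability,*
$$W_1(\mu^n_t,\nu)\ge c_t\quad\text{for every Gaussian measure }\nu .$$

The weights do not depend on $n$. Passing to a limit of token trajectories gives the next statement (see Appendix B.3).

**Corollary 3.3.** *For these weights, the Transformer PDE has a sub-Gaussian solution with $\mu_0=\mathcal N(0,I_9)$ that is not Gaussian at any time $t>0$.*

Thus the Gaussian solution can be one of several, and it need not be the one that the tokens select.

## 4. Construction of the Supercritical Weights

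Fix $\lambda$ with $1<\lambda<\min(H_0,2)$. We use the parameters
$$R:=\lambda^q,\quad \gamma:=R^{-11/4},\quad \kappa:=R^{-3/2},\quad w:=\log^2R,\quad \vartheta:=\tfrac14(1-\lambda^{-2/5}),$$
where the integer $q$ is large enough in terms of $\lambda$. Note that $\kappa=R^{5/4}\gamma$, and that $\kappa^2/\gamma\to0$ as $R\to\infty$.

### 4.1. Registers and Steps

Write a token as $z=(x,y^1,\dots,y^8)$, in the basis $e_0,\dots,e_8$. The coordinate $x$ never moves. We call the other coordinates *registers*.

A *step* $(\alpha,\varepsilon,c)$, which reads register $a$ and writes register $a'\ne a$, is the residual attention layer with matrices
$$A_*=(\alpha e_0+\varepsilon e_a)e_0^\top,\qquad V_*=c\,e_{a'}e_0^\top .$$
The score of token $l$ for the query $i$ is $x_i(\alpha x_l+\varepsilon y_l^a)$. The step adds to $y_i^{a'}$ the attention average of the $x_l$, multiplied by $c$.

Any step can be realized exactly on any time slot $[\tau,\tau+\ell]$. Fix smooth functions $\chi\ge0$ and $0\le\psi\le1$, compactly supported in $(0,1)$, with $\int\chi=1$ and $\psi=1$ on the support of $\chi$. Evaluating them at $(t-\tau)/\ell$, set
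$$A(t)=(1-\psi)\lambda e_0e_0^\top+\psi A_*,\qquad V(t)=\ell^{-1}\chi V_* .\tag{1}$$
While $V\neq0$ the scores are constant, because they do not involve $y^{a'}$. The flow over the slot is therefore the step.

The velocity of a token depends on that token only through $x$. Hence
$$y_l^a(t)=\xi_l^a+u_t^a(x_l),\qquad \xi_l^a:=y_l^a(0),$$
where $u_t^a\colon\mathbb R\to\mathbb R$ is the time integral of the $a$-th component of the velocity field. We call this random function the *content* of the register.

### 4.2. Attention on a Finite Sample

For independent standard Gaussian pairs $(x_l,\xi_l)$ and $r\in\{M,\infty\}$, define
$$\Psi^n(\theta,\eta,f):=\frac{\sum_lx_l\,e^{\theta x_l+\eta\xi_l+f(x_l)}}{\sum_le^{\theta x_l+\eta\xi_l+f(x_l)}},\qquad \Psi_r(\theta,f):=\frac{\int_{-r}^rs\,\varphi(s-\theta)e^{f(s)}ds}{\int_{-r}^r\varphi(s-\theta)e^{f(s)}ds}.$$
With $\xi_l=\xi_l^a$, a step adds to $u^{a'}$ the function
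$$x\longmapsto c\,\Psi^n(\alpha x,\varepsilon x,\varepsilon x\,u^a).\tag{2}$$
Since $u^a$ depends on the sample, we need estimates that are uniform in $f$ (see Appendix C.1).

**Lemma 4.1.** *Fix $\rho\in(0,1)$. With high probability, the following hold simultaneously for all $|\eta|\le M^{1/4}$ and all $M^3$-Lipschitz functions $f\colon\mathbb R\to\mathbb R$. The errors are bounded by one deterministic sequence tending to zero.*

1. *If $|f|\le1$ on $[-2M,2M]$, then $\Psi^n(\theta,\eta,f)=\Psi_M(\theta,f)+o(1)$ for all $\theta\in\mathbb R$.*
2. *If $|f(s)|\le M^{1/4}(1+|s|)$ on $\mathbb R$, then $\Psi^n(\theta,\eta,f)=\Psi_\infty(\theta,f)+o(1)$ for all $|\theta|\le\rho M$.*

By the first claim, the sample behaves like a Gaussian truncated at $\pm M$. This truncation creates the initial error. By the second, once the error is inside the sample we may compute with the exact Gaussian.

### 4.3. Moving a Front

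**Definition 4.2** (Front). A continuous function $u$ has a *front of height $\delta$ at $b$* if $|u|\le\gamma\delta$ on $[-b,b]$, and $|u|\ge\delta$ on one of the two intervals $\pm[b+w,b+w+1]$.

The tokens in this unit interval play the role of the light cluster of Castin et al. (2024). The next lemma shows that they produce a new front, closer to the origin by a factor of about $\lambda$. Apart from linear growth, it assumes nothing about the rest of $u$ beyond $\pm b$.

**Lemma 4.3.** *Let $u$ have a front of height $\delta$ at $b\ge100w$, with $|u(s)|\le1+|s|$ on $\mathbb R$. Let $0<\varepsilon\le1/400$ satisfy $R^{1/8}\le\varepsilon\delta b\le R^{5/4}$, and set*
$$D(x):=\Psi_\infty(\lambda x,\varepsilon xu)+\Psi_\infty(\lambda x,-\varepsilon xu)-2\lambda x .$$
*There is $b'$ with*
$$b(1-5\sqrt\varepsilon)-w\le\lambda b',\qquad\lambda(b'+w+1)\le b,$$
*such that $|D|\le2\vartheta\gamma$ on $[-b',b']$ and $|D|\ge2$ on one of the intervals $\pm[b'+w,b'+w+1]$.*

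We give the proof here because it contains the mechanism. Using both signs of $\varepsilon$ cancels the linear response to small errors, whereas the tokens beyond the front pull outward for either sign.

*Proof.* Implicit constants are absolute. Let $0\le x\le x_0:=(b-w)/\lambda$, and write $r:=s-\lambda x$. Put $f:=\varepsilon xu\,\mathbf 1_{[-b,b]}$, so that $|f|\le\varepsilon b\gamma\delta\le\kappa$. Split $(b,\infty)$ into the set $O_+$ where $u\ge0$ and the set $O_-$ where $u<0$. For $\sigma=\pm$, define $E_\sigma$ by
$$e^{\sigma\varepsilon xu}=e^{\sigma f}+\mathbf 1_{O_\sigma}e^{\varepsilon x|u|}+E_\sigma .$$
Then $E_\sigma=0$ on $[-b,b]$. On $(b,\infty)$ we have $|E_\sigma|\le1$ and $r\ge w$. For $s<-b$ we have $|r|\le2|s|$ and
$$\varphi(r)|E_\sigma(s)|\le\varphi(r)e^{\lambda x|s|}\le\varphi(s).$$
Hence $\int(1+|r|)\varphi(r)|E_\sigma|\,ds=O(e^{-w^2/2})=O(\kappa^2)$. Set
$$L:=\int r\varphi(r)f\,ds,\quad Q_\sigma:=\int_{O_\sigma}\varphi(r)e^{\varepsilon x|u|}ds,\quad G_\sigma:=\int_{O_\sigma}r\varphi(r)e^{\varepsilon x|u|}ds .$$
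Then $|L|\le\kappa$, $G_\sigma\ge wQ_\sigma\ge0$, and
$$D(x)=\sum_{\sigma=\pm}\frac{\sigma L+G_\sigma+O(\kappa^2)}{1+Q_\sigma+O(\kappa)} .$$
The size of $D$ is determined by
$$G(x):=G_++G_-=\int_b^\infty r\varphi(r)e^{\varepsilon x|u(s)|}\,ds .$$

- If $G\le\vartheta\gamma$, then $Q_\pm\le\kappa$. The two terms $\sigma L$ cancel up to $O(\kappa^2)$, so $|D|\le(1+O(\kappa))G+O(\kappa^2)\le2\vartheta\gamma$.
- If $G\ge2w$, then $G_\sigma\ge w$ for one sign. The corresponding denominator is at most $3G_\sigma/w$, so that term is at least $w/3-O(\kappa)$. The other term is at least $-O(\kappa)$. Hence $D\ge2$.

The logarithmic derivative in $x$ of the integrand of $G$ is $\lambda(r-1/r)+\varepsilon|u|\ge w/2$. Therefore
$$G(x')\ge e^{w(x'-x)/2}G(x)\qquad(0\le x\le x'\le x_0).\tag{3}$$
Replacing $u$ by $u(-\,\cdot)$ turns $D(x)$ into $-D(-x)$. Let $\check G$ be the analogue of $G$ for this reflected function. Then $G^*:=\max(G,\check G)$ is continuous and nondecreasing on $[0,x_0]$.

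At $x_1:=x_0-w-1\ge b/4$, we have $1\le r\le5w$ for $s\in[b+w,b+w+1]$. The front gives
$$G^*(x_1)\ge\varphi(5w)\,e^{R^{1/8}/4}>1.$$
At $x_2:=(b(1-5\sqrt\varepsilon)-w)/\lambda>0$, every $s>b$ satisfies $r\ge w+5\sqrt\varepsilon\,b$. Thus $\varepsilon x_2|u(\pm s)|\le2\varepsilon b(r+b)\le r^2/4$, and
$$G^*(x_2)\le\int_w^\infty re^{-r^2/4}\,dr<\vartheta\gamma .$$
So there is $b'\in(x_2,x_1)$ with $G^*(b')=\vartheta\gamma$. The first case above applies on both halves of $[-b',b']$. By (3), whichever of $G,\check G$ attains the maximum at $b'$ is at least $\vartheta\gamma e^{w^2/2}\ge2w$ on $[b'+w,b'+w+1]\subset[0,x_0]$. The second case applies there. ∎

### 4.4. The Schedule

Set
$$\delta_j:=\lambda^{-j/5},\qquad\varepsilon_j:=\frac{R^{1/8}}{\lambda^j\delta_{j+1}},\qquad\omega_j:=1+\lambda^{-j}.$$
Choose an integer $j_0\ge2$ so large that
$$\sum_{j\ge j_0}\big(5\sqrt{\varepsilon_j}+w\lambda^{-j}\big)\le\frac1{100},\qquad\lambda+\varepsilon_{j_0}\le H_0,\qquad\sum_{j\ge j_0}\delta_j\le c_*,\tag{4}$$
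where $c_*$ is the absolute constant of Lemma 4.4 below.

Let $t_j:=j_0/j$. For $j\ge j_0$, *round $j$* occupies $[t_{j+1},t_j]$, so rounds occur in decreasing order of $j$. Group the registers into four pairs, called *channels* $k=0,1,2,3$. Each channel has an even and an odd register. In round $j$, it writes the register with the parity of $j$ and reads the other one.

- In every round, each channel performs the three *relay steps*
$$(\lambda,\varepsilon_j,\delta_j),\qquad(\lambda,-\varepsilon_j,\delta_j),\qquad(\lambda,0,-2\delta_j).$$
- If $j\equiv kq\pmod{4q}$, channel $k$ also performs the two *seed steps*
$$(\lambda/\omega_j,0,\omega_j\delta_j),\qquad(\lambda,0,-\delta_j).$$

Divide each round into 20 equal slots and realize the steps by (1). In unused slots, and at $t=0$, set $A=\lambda e_0e_0^\top$ and $V=0$.

The two seed steps cancel on an exact Gaussian. On a sample they leave a residue of relative size $M\lambda^{-j}$ for the queries that attend beyond the edge. The four channels ensure that, for every large $n$, some channel receives a strong seed after only very weak ones.

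The next two statements are proved in Appendices C.2 and C.3.

**Lemma 4.4.** *There is an absolute constant $c_*>0$ such that the following holds for large $n$. If $\sum_{j\ge j_0}\delta_j\le c_*$ and*
$$\frac1n\sum_le^{|z_l(0)|^2/4}\le30,\tag{5}$$
*then every content $u_t^a$ is $CM^2$-Lipschitz and satisfies $|u_t^a(x)|\le1+|x|$. Moreover, $|\dot z_l(t)|\le C(1+|x_l|)$.*

Condition (5) holds with high probability, since $\mathbb E\,e^{|N|^2/4}=2^{9/2}<30$ in dimension $9$.

**Proposition 4.5.** *Let $J=J(n)$ be the multiple of $q$ such that $4\le M\lambda^{-J}<4R$, and let $k$ be the channel seeded in round $J$. With high probability, for all $j_0\le j\le J$, the register of channel $k$ written in round $j$ has at time $t_j$ a front of height $\delta_j$ at some $b_j\in[\lambda^{j-1},4R\lambda^{j-1}]$.*

For fixed $j$, neither the height of this front nor the bound on its position depends on $n$. This is what gives Theorem 3.2.

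*Remark 4.6* (Finite depth). The proof is unchanged if the rounds preceding round $J$ are deleted. What remains is a stack of $O(\log\log n)$ ordinary residual layers, whose value matrices have bounded total norm.

*Remark 4.7* (Size of the error). The registers written in the last round are never read afterwards. Multiplying the coefficients $c$ of that round by $\Delta\ge1$ leaves $H$ and $T_1=\mathrm{Id}$ unchanged, and multiplies the height of the final front by $\Delta$. The bump of this front contains a fraction of the tokens that is bounded below independently of $\Delta$. Hence $W_1(\mu_1^n,\mathcal N(0,I_9))$ can be made to exceed any given constant with high probability.

## Conclusion

Gaussian solutions of the Transformer PDE describe a large Gaussian sample whenever their horizon is below $1$, and no larger bound on the horizon suffices. Above the threshold, errors made on the outermost tokens can reach the center, so conclusions drawn from the Gaussian model need a separate justification in continuous depth. Our example uses weights that vary with depth, and it relies on the absence of layer normalization. We do not settle the case $H=1$, and we do not know whether the same failure occurs on Gaussian data with constant or trained weights.

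## A. Gaussian Toolbox

**Likelihood ratios.** Let $\Lambda(v,z):=e^{\langle v,z\rangle-|v|^2/2}$. Then
$$\mathbb E[F(N)\Lambda(v,N)]=\mathbb E F(v+N),\qquad\Lambda(v,z)\le e^{|z|^2/2},\qquad\partial_v^\alpha\Lambda=P_\alpha(z-v)\Lambda,\tag{6}$$
where $P_\alpha$ is a polynomial of degree $|\alpha|$.

**From pointwise to uniform bounds.** For a compact set $K\subset\mathbb R^k$, let $K':=K+[0,1]^k$. Every smooth $F$ satisfies
$$\sup_K|F|\le\sum_{\alpha\in\{0,1\}^k}\int_{K'}|\partial^\alpha F| .\tag{7}$$
This follows by applying $|F(s)|\le\int_s^{s+1}(|F|+|F'|)$ in each variable.

**Moments of sums** (von Bahr & Esseen, 1965). For independent centered variables $X_l$ and $1\le p\le2$,
$$\mathbb E\Big|\sum_lX_l\Big|^p\le2\sum_l\mathbb E|X_l|^p.\tag{8}$$

**Truncated Gaussians.** The law $\mathcal N(\theta,1)$ conditioned on an interval has variance at most $1$. Conditioned on $(-\infty,M]$, it has mean $\theta-h(\theta-M)$, where $h(s):=\varphi(s)/\int_s^\infty\varphi$ is the inverse Mills ratio. We use the standard bounds
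$$0<h'<1,\qquad h(s)\le2\varphi(s)\ \ (s\le0),\qquad s<h(s)<s+1/s\ \ (s>0).\tag{9}$$
For $\theta\ge0$, the part of this conditioned law below $-M$ has mass and first absolute moment $O(e^{-M^2/2})$, uniformly in $\theta$. Indeed, the law increases stochastically with $\theta$, so the worst case is $\theta=0$. By symmetry, uniformly in $\theta\in\mathbb R$,
$$\Psi_M(\theta,0)=\theta-\operatorname{sgn}(\theta)\,h(|\theta|-M)+o(1).\tag{10}$$

## B. Proofs of Section 3

### B.1. Proof of Theorem 3.1

We may assume $\beta'>0$. Choose $\rho\in(H,1)$ and $\beta''$ with $\beta'<\beta''<\beta(\rho)$. Write
$$\bar z_i(t):=T_t(z_i(0))=m_t+F_tg_i,$$
where the $g_i$ are independent standard Gaussian vectors that do not depend on $t$, and $F_tF_t^\top=\Sigma_t$. With high probability, $\max_i|g_i|\le M+1$.

**Sampling error.** Let $Z(v):=\frac1n\sum_l\Lambda(v,g_l)$, so that $\mathbb EZ\equiv1$. Let $p:=\min(2,1/\rho)$. For $|v|\le\rho M+\sqrt d$ and any fixed multi-index $\alpha$,
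$$\mathbb E|\partial_v^\alpha\Lambda(v,N)|^p=e^{p(p-1)|v|^2/2}\,\mathbb E|P_\alpha(N+(p-1)v)|^p\le n^{p(p-1)\rho^2+o(1)}.$$
By (8),
$$\mathbb E|\partial^\alpha(Z-1)(v)|\le n^{-(p-1)(1/p-\rho^2)+o(1)}=n^{-\beta(\rho)+o(1)}.$$
Apply (7) and Markov's inequality. With high probability, $Z-1$ and its derivatives of order at most two are bounded by $n^{-\beta''}$ on $B_{\rho M}$.

Under the weights $\pi_l(v):=\Lambda(v,g_l)/(nZ(v))$, the vectors $g_l$ have mean $v+\nabla\log Z(v)$ and covariance $I+\nabla^2\log Z(v)$. Hence, on $B_{\rho M}$,
$$\Big|\sum_l\pi_l(v)(g_l-v)\Big|\le Cn^{-\beta''},\qquad\sum_l\pi_l(v)|g_l-v|\le C.\tag{11}$$

**Stability.** Put $v_i:=F_t^\top A(t)\bar z_i$. Since $\|F_t^\top A(t)F_t\|_2\le H$, we have $|v_i|\le H(M+1)+C\le\rho M$ for large $n$. The attention weights of the configuration $(\bar z_l)$ are $\pi_l(v_i)$. Its velocities under the Gaussian flow are $Va_i$, where $a_i:=m_t+F_tv_i$.

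Let $P_{il}$ be the attention weights of $(z_l)$, and let $e(t):=\max_i|z_i-\bar z_i|$. As long as $e\le1/M$, the scores of the two configurations differ by at most $CMe$, so that
$$|P_{il}-\pi_l(v_i)|\le CMe\,\pi_l(v_i).$$
Now decompose
$$\sum_lP_{il}z_l-a_i=\sum_lP_{il}(z_l-\bar z_l)+\sum_l\big(P_{il}-\pi_l(v_i)\big)(\bar z_l-a_i)+\sum_l\pi_l(v_i)(\bar z_l-a_i).$$
Since $\bar z_l-a_i=F_t(g_l-v_i)$, the estimates (11) bound this by $CMe+Cn^{-\beta''}$. Grönwall's lemma gives
$$e(t)\le Ce^{CM}n^{-\beta''}\le n^{-\beta'}$$
for large $n$. This is less than $1/M$, so the bound persists on all of $[0,1]$. ∎

### B.2. Proof of Theorem 3.2

**Smoothness.** In round $j$, the quantities $|\alpha-\lambda|$, $|\varepsilon|$ and $|c|$ are $O(\lambda^{-j/5})$, and the slots have length of order $j^{-2}$. By (1), the matrices $A-\lambda e_0e_0^\top$ and $V$ tend to zero with all their derivatives as $t\to0$. The weights are therefore $C^\infty$ on $[0,1]$.

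**The Gaussian solution.** Suppose that $(x,y^a)$ is a standard Gaussian pair. In the mean-field dynamics, a step reading $a$ then adds $c\alpha x$ to the written register. The sum of $c\alpha$ is zero over the relay steps, and also over the seed steps. So the Gaussian flow is a linear shear $(x,y)\mapsto(x,y+\zeta(t)x)$, where $\zeta$ vanishes at the end of every round, and the components of $\zeta$ that are being read vanish throughout the round. In particular, $T_1=\mathrm{Id}$.

At each time, $A$ has the form $(\alpha e_0+\varepsilon e_a)e_0^\top$, with $|\alpha|\le\lambda$, $|\varepsilon|\le\varepsilon_{j_0}$ and $(x,y^a)$ standard Gaussian. Thus $\|\Sigma_t^{1/2}A\Sigma_t^{1/2}\|_2=(\alpha^2+\varepsilon^2)^{1/2}\le H_0$.

**Distance to Gaussians.** Let $\mathcal E_n$ be an event of probability tending to one on which (5) and the conclusion of Proposition 4.5 hold, and on which $W_1(\mu_0^n,\mathcal N(0,I_9))$ is at most a deterministic $o(1)$.

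Fix $t\in(0,1]$, and let $j\ge j_0$ satisfy $t_j\le t<t_{j-1}$. The registers written in round $j$ do not change between $t_j$ and $t$. On $\mathcal E_n$, for large $n$, one of them therefore has at time $t$ a content $u$ with a front of height $\delta_j$ at some $b_j\in[\lambda^{j-1},4R\lambda^{j-1}]$.

It suffices to show that the distance from $\mu_t^n$ to the Gaussian measures is bounded below on $\mathcal E_n$, for large $n$. If not, it tends to zero along a sequence of samples in $\mathcal E_n$ with $n\to\infty$. By Lemma 4.4 and (5), second moments are bounded. After extraction, we may assume the following:

- $\mu_t^n$ converges in $W_1$ to a measure $\mu$, which is Gaussian (possibly degenerate);
- $b_j$ converges to some $b$;
- the register $a$, the side of the front, and the sign of $u$ on its unit interval are constant.

The $x$-marginal of $\mu$ is $\mathcal N(0,1)$, and $\ell(x):=\mathbb E_\mu[y^a\mid x]$ is affine. For every continuous compactly supported $F$, we have $\frac1n\sum_lF(x_l)\xi_l^a\to0$, and hence
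$$\int F\ell\,\varphi\,dx=\lim\frac1n\sum_lF(x_l)u(x_l).$$
Taking $F\ge0$, we find that $|\ell|\le\gamma\delta_j$ on $[-b,b]$, and that $|\ell|\ge\delta_j$ on one of $\pm[b+w,b+w+1]$. By (4), $b\ge50w$, so this interval lies in $[-2b,2b]$. But an affine function bounded by $\gamma\delta_j$ on $[-b,b]$ is bounded by $2\gamma\delta_j<\delta_j$ on $[-2b,2b]$. This is a contradiction. ∎

### B.3. Proof of Corollary 3.3

For each large $n$, choose a sample in $\mathcal E_n$. This event does not depend on $t$. By Lemma 4.4,
$$|z_l(t)|+|\dot z_l(t)|\le C(1+|z_l(0)|).$$
Together with (5), this shows that the curves $\mu^n$ are uniformly Lipschitz in $W_1$ and satisfy $\sup_{n,t}\int e^{c|z|^2}d\mu_t^n<\infty$ for some $c>0$. By the Arzelà–Ascoli theorem, a subsequence converges in $W_1$, uniformly in $t$, to a sub-Gaussian curve $\mu$ with $\mu_0=\mathcal N(0,I_9)$.

By uniform integrability, the numerator and denominator of $\Gamma_{t,\mu_t^n}(z)$ converge locally uniformly in $z$, for each $t$. On compact sets, the numerators are bounded, and the denominators are bounded below by Jensen's inequality, uniformly in $n$ and $t$. Each $\mu^n$ solves the PDE weakly, so dominated convergence shows that $\mu$ does too. By Appendix B.2, $\mu_t$ is not Gaussian for any $t>0$. ∎

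## C. Proofs of Section 4

### C.1. Proof of Lemma 4.1

Here $z_l:=(x_l,\xi_l)$, $v:=(\theta,\eta)$, $N=(N_1,N_2)$ and $K:=[-2M,2M]\times[-M^{1/4},M^{1/4}]$. For a Borel set $U\subset\mathbb R^2$, put
$$S_U(v,F):=\frac1n\sum_{z_l\in U}\Lambda(v,z_l)F(x_l),\qquad\bar S_U(v,F):=\mathbb E[F(\theta+N_1);\,v+N\in U].$$
For fixed $F$, the second is the expectation of the first. With $F_k(s):=(s-\theta)^ke^{f(s)}$, we have
$$\Psi^n(\theta,\eta,f)-\theta=S_{\mathbb R^2}(v,F_1)/S_{\mathbb R^2}(v,F_0).$$
Since $\mathbb P(|N|>r)=e^{-r^2/2}$, with high probability all the $z_l$ lie in the disc of radius $M_+:=M+M^{-1/2}$.

**Tokens inside a disc.** Let $r\le M$ and $F=\mathbf 1_{[s,\infty)}$. By (6), each $v$-derivative of $S_{B_r}(v,F)$ of order at most two has variance at most $Cn^{-1}e^{r^2/2}$. By (7),
$$\mathbb E\sup_{v\in K}|S_{B_r}-\bar S_{B_r}|(v,\mathbf 1_{[s,\infty)})\le CM^2e^{(r^2-M^2)/4}.$$
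On $[-r,r]$, any Lipschitz $F$ equals $F(-r)+\int_{-r}^rF'(s)\mathbf 1_{[s,\infty)}\,ds$. Integrate the last bound in $s$, add the case $s=-r$, and apply Markov's inequality. With high probability, for all $v\in K$ and all Lipschitz $F$,
$$|S_{B_r}-\bar S_{B_r}|(v,F)\le M^4e^{(r^2-M^2)/4}\big(\|F\|_{L^\infty[-r,r]}+\|F'\|_{L^\infty[-r,r]}\big).\tag{12}$$

**The remaining tokens.** For a compact set $K_0\subset K$, (6), (7) and Fubini's theorem give
$$\mathbb E\sup_{v\in K_0}\frac1n\sum_{z_l\in U}(1+|z_l-v|^2)\Lambda(v,z_l)\le C\,\mathbb E\big[(1+|N|)^4\operatorname{area}\big((K_0'+N)\cap U\big)\big].\tag{13}$$

**Claim 2.** Take $r:=(1+\rho)M/2$, $U:=\mathbb R^2\setminus B_r$ and $K_0:=K\cap\{|\theta|\le\rho M\}$. On $[-2M,2M]$, the functions $F_0,F_1$ and their derivatives are bounded by $e^{CM^{5/4}}=n^{o(1)}$. The error in (12) is thus at most $n^{-c}$.

The set $K_0'+N$ meets $U$ only if $|N|\ge(1-\rho)M/4$. By (13) and Markov's inequality, $|S_U(v,F_k)|\le n^{-c}$ with high probability, uniformly in $v\in K_0$ and $f$. The same bound holds for $\bar S_U(v,F_k)$, because $|f(\theta+N_1)|\le M^{1/4}(1+M+|N|)$.

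Therefore $S_{\mathbb R^2}(v,F_k)$ is within $n^{-c}$ of $\mathbb EF_k(\theta+N_1)$. These expectations are at most $n^{o(1)}$ in absolute value, and the one with $k=0$ is at least $n^{-o(1)}$ by Jensen's inequality. Taking the ratio proves the claim.

**Claim 1.** Take $r:=M-M^{-1/2}$, $U:=B_{M_+}\setminus B_r$ and $K_0:=K$. The error in (12) is at most $M^Ce^{-\sqrt M/2}=o(1)$.

If $|N|\le M/4$, the rectangle $K'+N$ has height $O(M^{1/4})$ and stays within distance $M/2$ of the horizontal axis. Each horizontal line there meets the annulus $U$ in a set of length $O(M^{-1/2})$. The intersection thus has area $O(M^{-1/4})$. For $|N|>M/4$, use $\operatorname{area}(U)=O(M^{1/2})$. So the right-hand side of (13) is $O(M^{-1/4})$. Since $|F_k(x_l)|\le e(1+|z_l-v|^2)$, we get $S_U(v,F_k)=o(1)$ uniformly, with high probability.

When $|N_2|\le M^{1/4}$, the events $\{|v+N|\le r\}$ and $\{|\theta+N_1|\le M\}$ differ only if $M-4M^{-1/2}\le|\theta+N_1|\le M$. Altogether, uniformly in $v\in K$ and $f$,
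$$S_{\mathbb R^2}(v,F_k)=\int_{-M}^MF_k(s)\varphi(s-\theta)\,ds+o(1).$$

Fix $L\ge1$. For $|\theta|\le M+L$, the integral with $k=0$ is bounded below by a positive constant. Hence $\Psi^n-\Psi_M=o(1)$ in this range.

For fixed $\eta$ and $f$, both $\Psi^n$ and $\Psi_M$ are nondecreasing in $\theta$ and at most $M_+$. At $\theta=M+L$ and $f=0$, the distance $s$ to the endpoint $M$ has density proportional to $e^{-Ls-s^2/2}$ on $[0,2M]$, so its mean is at most $1/L$. For $|f|\le1$, this gives $M-\Psi_M(M+L,f)\le e^2/L$. It follows that
$$|\Psi^n-\Psi_M|\le e^2/L+o(1)\qquad\text{for all }\theta\ge M+L.$$
Negative $\theta$ are treated symmetrically. Letting $L\to\infty$ slowly proves the claim. ∎

### C.2. Proof of Lemma 4.4

Write $g_l:=z_l(0)$. By (5), $\frac1n\sum_l|g_l|\le C$, and $\max_l|g_l|\le2M$ for large $n$.

Consider a step that reads a content satisfying $|u(s)|\le1+|s|$. For a query $x$, the scores are bounded in absolute value by $X(1+|g_l|)$, where $X:=4|x|$. Jensen's inequality applied to the denominator shows that the attention weights satisfy $P_l\le n^{-1}e^{X|g_l|+CX}$. Since $X|g|\le|g|^2/8+2X^2$, a second use of Jensen's inequality gives
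$$\exp\Big(\tfrac18\big(\textstyle\sum_lP_l|g_l|\big)^2\Big)\le\sum_lP_le^{|g_l|^2/8}\le30\,e^{2X^2+CX}.$$
Hence $|\sum_lP_lx_l|\le C_1(1+|x|)$, with $C_1$ an absolute constant.

In one channel, the coefficients of round $j$ satisfy $\sum|c|\le7\delta_j$. Take $c_*:=1/(7C_1)$. For fixed $n$, all contents are bounded by $1$ at sufficiently small times, because attention averages are bounded by $2M$. We then argue by induction over the finitely many remaining steps. If every step up to and including the current one reads a content bounded by $1+|s|$, then
$$|u_t^a(x)|\le7c_*C_1(1+|x|)=1+|x|$$
until the end of the current step. This proves the growth bound. The velocity bound follows because $V$ is bounded.

Finally, the derivative in $x$ of the attention average in (2) is the covariance of $x_l$ and $\alpha x_l+\varepsilon y_l^a$ under the attention weights. Both are $O(M)$, so the derivative is $O(M^2)$. Summing over the steps gives the Lipschitz bound. ∎

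### C.3. Proof of Proposition 4.5

We work on the event where (5) holds, and where Lemma 4.1 holds for all eight registers with $\rho=1/\lambda$. We consider only channel $k$, and take $n$ large. All $o(1)$ terms are uniform in $x$ and $j$. By Lemma 4.4, whenever $|\eta|\le M^{1/4}$ and $u$ is a content, the function $f=\eta u$ is $M^3$-Lipschitz and satisfies $|f(s)|\le M^{1/4}(1+|s|)$.

**The seed steps of rounds $j\ge J$.** Put $s_j:=M\lambda^{-j}$ and $\tau:=\lambda|x|-M$. By Lemma 4.1(1) and (10), the seed steps add $\delta_jI_j$, where
$$I_j(x)=\operatorname{sgn}(x)\Big[h(\tau)-\omega_j\,h\Big(\frac{\tau-s_j}{\omega_j}\Big)\Big]+o(1).$$
By (9), the function $h(s)-\max(s,0)$ is continuous and vanishes at $\pm\infty$. Hence $\omega h(\cdot/\omega)\to h$ uniformly as $\omega\to1$. Since $J\to\infty$,
$$I_j(x)=\operatorname{sgn}(x)\big[h(\tau)-h(\tau-s_j)\big]+o(1).\tag{14}$$
If channel $k$ is seeded in a round $j>J$, then $j\ge J+4q$, so $s_j\le4R^{-3}$. As $0<h'<1$, these early seeds satisfy
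$$|I_j|\le4R^{-3}+o(1)\le\vartheta\gamma .$$

**The relay steps of rounds $j\ge J$.** We claim that together they add at most $\vartheta\gamma\delta_j$, in absolute value, on $[-2M,2M]$.

For $|x|\le2M$, let $\eta:=\varepsilon_jx$. Then $|\eta|=O(M^{1/5})$. Let $f:=\eta u$, where $u$ is the content being read, and suppose that
$$|f|\le\kappa\quad\text{on }[-2M,2M].\tag{15}$$
Let $X$ have law $\mathcal N(\lambda x,1)$ conditioned on $[-M,M]$. Since $\operatorname{Var}X\le1$,
$$\Psi_M(\lambda x,\pm f)-\Psi_M(\lambda x,0)=\frac{\operatorname{Cov}(X,e^{\pm f(X)})}{\mathbb E\,e^{\pm f(X)}}=\pm\operatorname{Cov}(X,f(X))+O(\kappa^2),$$
with an absolute implicit constant. By Lemma 4.1(1), the relay steps add $\delta_j(O(\kappa^2)+o(1))$, which is at most $\vartheta\gamma\delta_j$.

It remains to check (15). For fixed $n$, it holds for all sufficiently large $j$, because $\varepsilon_j\to0$ and $|u|\le1+2M$ on $[-2M,2M]$. We continue by downward induction on $j$. If the claim holds for all rounds $j'>j$, then the content read in round $j$ is bounded on $[-2M,2M]$ by
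$$2\vartheta\gamma\sum_{i\ge0}\delta_{j+1+2i}=\tfrac12\gamma\delta_{j+1}.\tag{16}$$
Hence $|f|\le\varepsilon_jM\gamma\delta_{j+1}=R^{1/8}s_j\gamma\le4R^{9/8}\gamma\le\kappa$. This proves the claim.

**The first front.** Summing as in (16), the content written in round $J$ differs from $\delta_JI_J$ by at most $\gamma\delta_J/2$ on $[-2M,2M]$. Let $b_J:=(M-w/2)/\lambda$, and use (14) and (9).

- For $|x|\le b_J$, we have $\tau\le-w/2$, so $|I_J|\le2\varphi(w/2)+o(1)\le\gamma/2$.
- For $x\in[b_J+w,b_J+w+1]$, we have $\tau\ge w/2$. Since $s_J\ge4$, we get $I_J\ge h(\tau)-h(\tau-4)-o(1)\ge3$.

So this content has a front of height $\delta_J$ at $b_J$. Moreover, $3\le b_J/\lambda^{J-1}\le4R$.

**Rounds $j_0\le j<J$.** Suppose that fronts have been obtained at $b_J\ge\dots\ge b_{j+1}$, with $\lambda^j\le b_{j+1}\le4R\lambda^j$. By (4), $b_{j+1}\ge100w$ and $\varepsilon_j\le1/400$. Also
$$\varepsilon_j\delta_{j+1}b_{j+1}=R^{1/8}b_{j+1}\lambda^{-j}\in[R^{1/8},R^{5/4}].$$
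Lemma 4.3 therefore applies to the content read in round $j$. Let $D$ be the corresponding function, and set $b_j:=b'$.

For $|x|\le b_{j+1}/\lambda$, we have $|\lambda x|\le b_J\le M/\lambda$ and $\varepsilon_j|x|=O(\lambda^{j/5})=O(M^{1/5})$. By Lemma 4.1(2), the relay steps add $\delta_j(D(x)+o(1))$ in this range. Any seed steps add $\delta_j\,o(1)$, because $\Psi_\infty(\theta,0)=\theta$.

In the same range, the previous content of the written register is at most
$$\gamma\delta_{j+2}=(1-4\vartheta)\gamma\delta_j .$$
This follows from its front at $b_{j+2}$ if $j+2\le J$, and from (16) if $j+2=J+1$.

The new content is thus at most $(1-2\vartheta+o(1))\gamma\delta_j\le\gamma\delta_j$ on $[-b_j,b_j]$. On one of the intervals $\pm[b_j+w,b_j+w+1]$, its absolute value is at least $(2-\gamma-o(1))\delta_j\ge\delta_j$. It therefore has a front of height $\delta_j$ at $b_j$.

Finally, let $\hat b_j:=b_j/\lambda^{j-1}$. Lemma 4.3 and $b_{j+1}\ge\lambda^j$ give
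$$\hat b_{j+1}\big(1-5\sqrt{\varepsilon_j}-w\lambda^{-j}\big)\le\hat b_j\le\hat b_{j+1}.$$
Multiplying these inequalities from $J-1$ down to $j$ and using (4), we obtain $1\le\frac{99}{100}\hat b_J\le\hat b_j\le4R$. This completes the induction. ∎
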